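\documentclass[aps,pre,preprint,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Tradeoffs between Overlap and Accuracy in Hierarchical Voting Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When independent voters of equal competence decide through a regular tree of majority votes, each added tier discards a share of their information. We determine how much of this loss can be avoided by letting voters and delegates sit on several committees. First, we consider a fixed number $n$ of tiers, committee sizes that are equal within tiers and tend to infinity, and a bounded number of seats per person, $d\geq1$ on average below the top committee. We prove that no assignment of seats is asymptotically more accurate than a direct vote among a fraction
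\[
\Big[1+\Big(1-\frac2\pi\Big)\sum_{i=1}^{n-1}\Big(\frac{\pi}{2d}\Big)^{i}\Big]^{-1}
\]
of the electorate, and that a lottery attains this bound for integer $d$. The best attainable fraction stays away from zero as $n$ grows if and only if $d>\pi/2$. If all voters have the same Banzhaf power, the fraction is at least $(2/\pi)^{n-1}$, so regular trees are the worst such systems. Second, for committees of any fixed odd size $k\geq3$ and an unbounded number of tiers, we prove that $d=2k/(k+1)$ is the critical overlap for exponentially small error and for smallest winning coalitions of linear size. With committees of three, two seats per person asymptotically preserve the accuracy of two thirds of the electorate, whereas the tree preserves that of a vanishing fraction.
\end{abstract}
\maketitle

\section*{Introduction}
Condorcet's jury theorem~\cite{condorcet} concerns $N$ independent voters, each of whom chooses the better of two alternatives with probability $\epsilon>1/2$. Their majority is reliable in two quantitative senses. An advantage $\epsilon-1/2$ of order $N^{-1/2}$ is already detected, and a fixed advantage gives an error probability that is exponentially small in $N$.

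A single assembly of all voters may be too costly, and decisions are then passed upward through tiers of committees~\cite{bergparoush}. Such indirect systems are less accurate than a direct vote~\cite{boland,bpt,berg,kao}. B\"ottcher and Kernell~\cite{bk} study the loss in systems with $n$ tiers by means of the slope of the reliability function at $\epsilon=1/2$, or Banzhaf number. They find that this slope is asymptotically smallest when all groups have size $N^{1/n}$. Their slope formula implies that a tree with large groups performs like a direct vote among only $(2/\pi)^{n-1}N$ people. Small groups are more costly still. Kanoria and Montanari~\cite{km} prove that on a regular tree of fixed degree with one-bit messages, no choice of local rules gives an exponentially small error. They name graphs with cycles as a direction for further work.

In the trees of these studies, each person belongs to exactly one committee. A limit on committee size does not require this, and the axiomatic theory of representative systems has long allowed multiple memberships~\cite{fishburn}. Results in circuit complexity show that enough overlap helps. Following Valiant's random construction~\cite{valiant}, Hoory, Magen, and Pitassi~\cite{hmp} use layers of shrinking width to obtain monotone circuits of linear size that detect a constant margin. Kulikov and Podolskii~\cite{kp} show that two tiers of random committees of size $C\sqrt N$ agree with the direct majority on most inputs when $C$ is large. To our knowledge, neither the best accuracy available at a given overlap nor the overlap needed to withstand many tiers has been determined.

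In this paper, we first study a fixed number of tiers with large committees and a bounded number of seats per person. We prove an upper bound on accuracy that holds for every assignment of seats, and we show that it is attained when the overlaps are integers. The bound, together with a construction for other overlaps, reveals a transition at $\pi/2$ seats per person. Below this value, the effective electorate shrinks exponentially with the number of tiers under every design. Above it, a suitable design keeps a fixed share of the electorate. We also show that regular trees are asymptotically the least accurate systems of this class that give all voters equal power.

We then keep the committee size $k$ fixed and let the number of tiers grow with $N$. We compute the limiting accuracy of a lottery design with integer overlap, and we prove that Condorcet's exponential rate can be recovered above the overlap $2k/(k+1)$ but not below it. Thus two seats per person suffice for both forms of the jury theorem, even if no committee has more than three members.

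\section*{A model of hierarchical voting with overlap}
A \emph{hierarchy} $H$ consists of tiers $V_0,\dots,V_n$ of sizes $N_0=N,N_1,\dots,N_n=1$. The nodes of $V_0$ are the voters, and we call $n$ the number of tiers. For $i\geq1$, each node $v\in V_i$ is the delegate of a committee $C(v)\subseteq V_{i-1}$ of odd size $k_i$. Committees may intersect. Voter $x$ holds the opinion $Y_x=1$ (correct) with probability $\epsilon$ and $Y_x=-1$ otherwise, independently of the other voters. Delegates follow the majority of their committee,
\begin{equation}
Y_v=\sgn\sum_{u\in C(v)}Y_u\,,
\end{equation}
and everyone casts the same vote in all of their committees. The reliability function $p_H(\epsilon)$ is the probability that the top node has $Y_{\rm top}=1$. The \emph{overlap}
\begin{equation}
d_i=k_iN_i/N_{i-1}
\end{equation}
is the mean number of seats held by a member of tier $i-1$. Trees have $d_i=1$.

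The Banzhaf power of a voter is the probability of being pivotal at $\epsilon=1/2$. These powers sum to $p_H'(1/2)$. We define the \emph{efficiency} of $H$ as
\begin{equation}
\eff(H)=\frac{\pi}{2N}\,p_H'(1/2)^2\,,
\end{equation}
so that the efficiency of direct voting tends to $1$. In the settings of Theorems~\ref{thm:bounds} and~\ref{thm:fixed}(i), this number determines the whole limiting reliability function:
\begin{equation}
\sup_{0\leq\epsilon\leq1}\Big|p_H(\epsilon)-\Phi\Big((2\epsilon-1)\sqrt{\eff(H)N}\Big)\Big|\longrightarrow0\,,
\label{eq:normal}
\end{equation}
where $\Phi$ is the standard normal distribution function. The hierarchy is then as accurate as a direct vote among $\eff(H)N$ people, up to a vanishing additive error.

Our constructions assign seats by lot. A \emph{lottery step} with parameters $k$ and $d\geq1$ builds a tier on top of $M$ nodes as follows. Draw $\lceil d\rceil$ independent uniformly random orderings of the nodes. Cut each ordering into $\lfloor M/k\rfloor$ consecutive blocks of size $k$, ignoring the remainder. List the blocks ordering by ordering, and keep the first $\lfloor d\lfloor M/k\rfloor\rfloor$ as committees. Nobody receives more than $\lceil d\rceil$ seats. Different steps are independent, and all are completed before the vote.

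\section*{Influence of overlap}
A \emph{large-committee sequence} is a sequence of hierarchies with a fixed number $n\geq2$ of tiers such that
\begin{itemize}
\item all of $k_1,\dots,k_n$ tend to infinity, and the top committee is the whole of $V_{n-1}$;
\item nobody holds more than $D$ seats, for some constant $D$;
\item the overlaps below the top converge to limits $d_1,\dots,d_{n-1}\geq1$.
\end{itemize}
No symmetry or randomness of the committees is assumed. Put
\begin{equation}
F_n(d_1,\dots,d_{n-1})=\left[1+\Big(1-\frac2\pi\Big)\sum_{i=1}^{n-1}\frac{(\pi/2)^i}{d_1\cdots d_i}\right]^{-1}.
\label{eq:F}
\end{equation}

\begin{theorem}
\label{thm:bounds}
For every large-committee sequence,
\begin{enumerate}
\item[(i)] Eq.~\eqref{eq:normal} holds;
\item[(ii)] $\limsup\eff(H)\leq F_n(d_1,\dots,d_{n-1})$;
\item[(iii)] if all voters have the same Banzhaf power, then $\liminf\eff(H)\geq(2/\pi)^{n-1}$.
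\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:clt} and~\ref{app:bounds}. Since $F_n(1,\dots,1)=(2/\pi)^{n-1}$, regular trees with large groups attain the bound in (iii). In particular, the tree with groups of size $N^{1/n}$ singled out in~\cite{bk} remains asymptotically worst in this much wider class. The upper bound is attained as well.

\begin{theorem}
\label{thm:attain}
Fix $n\geq2$ and $d_1,\dots,d_{n-1}\geq1$. Let the odd numbers $k_1,\dots,k_{n-1}$ and the ratio $N/(k_1\cdots k_{n-1})$ tend to infinity. There is a large-committee sequence with these parameters, obtained from lottery steps, such that
\begin{enumerate}
\item[(i)] $\eff(H)\to F_n(d_1,\dots,d_{n-1})$ if all $d_i$ are integers;
\item[(ii)] $\liminf\eff(H)\geq(1-1/d)F_n(d,\dots,d)$ if all $d_i$ equal a real number $d>1$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:attain} is proved in Appendix~\ref{app:attain}. For a common overlap $d$, the sum in Eq.~\eqref{eq:F} is geometric with ratio $\pi/(2d)$. Hence the best limiting efficiency decays exponentially in $n$ for $d<\pi/2$ and has order $1/n$ for $d=\pi/2$. For $d>\pi/2$, it is at least $1-\pi/(2d)$ for every $n$, and
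\begin{equation}
\lim_{n\to\infty}F_n(d,\dots,d)=\frac{d-\pi/2}{d-1}\,.
\end{equation}
Table~\ref{tab:eff} lists some values. The extra seats need not burden the voters themselves. If only the delegates hold $d$ seats, the bound becomes $F_n(1,d,\dots,d)=(2/\pi)F_{n-1}(d,\dots,d)$, which has the same transition.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & $n=2$ & $n=3$ & $n=4$ & $n=5$ & $n\to\infty$\\
\midrule
$d=1$ & 0.637 & 0.405 & 0.258 & 0.164 & 0\\
$d=2$ & 0.778 & 0.662 & 0.593 & 0.548 & 0.429\\
$d=3$ & 0.840 & 0.775 & 0.745 & 0.730 & 0.715\\
\bottomrule
\end{tabular}
\caption{Optimal efficiency of large-committee sequences with $n$ tiers and overlap $d$.}
\label{tab:eff}
\end{table}

To see where Eq.~\eqref{eq:F} comes from, split the decision of a committee into a multiple of its vote count and a residual, as is done for clipped Gaussian signals~\cite{bussgang}. The linear part multiplies the squared mean opinion by at most $2k_i/\pi$, to leading order. The residual has variance $1-2/\pi$ and is averaged over $N_i$ committees. Relative to the signal, the noise added in tier $i$ is therefore at least the $i$th term of Eq.~\eqref{eq:F}. A similar competition between branching and loss underlies the Kesten--Stigum threshold~\cite{ks}. The difficulty is that each delegate may be correlated with every other delegate of the same tier. We must exclude that a designer could make the residuals cancel through many weak correlations.

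\section*{Influence of small committees and many tiers}
We now fix an odd committee size $k\geq3$ and a real number $d$ with $1\leq d<k$. The \emph{lottery hierarchy} $H_N$ starts from $N$ voters and repeats the lottery step as long as the new tier has at least $k$ nodes. Its top committee consists of $k$ uniformly chosen nodes of the last such tier. The number of tiers has order $\log N$. The role of $2/\pi$ is now played by
\begin{equation}
\eta_k=\frac{k}{4^{k-1}}\binom{k-1}{(k-1)/2}^{2},
\end{equation}
which equals $3/4$ for $k=3$ and decreases to $2/\pi$.

\begin{theorem}
\label{thm:fixed}
Fix an odd $k\geq3$ and $1\leq d<k$, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $d>1/\eta_k$, then $H_N$ satisfies Eq.~\eqref{eq:normal} in probability, and $\eff(H_N)\geq1-1/(d\eta_k)-o(1)$ with probability tending to one. If $d$ is also an integer, then
\begin{equation}
\eff(H_N)\longrightarrow\frac{d-1/\eta_k}{d-1}\quad\text{in probability.}
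\end{equation}
\item[(ii)] If $d<1/\eta_k$, then $\eff(H_N)\to0$ in probability.
\item[(iii)] If $d<k(k+3)/(k+1)^2$, then $\eff(H)\to0$ for all hierarchies with committees of size $k$ and overlaps at most $d$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:fixed}. Efficiency describes voters with a small advantage. At a fixed competence, the error also depends on the fewest voters who can force an outcome. We call a set of voters a \emph{winning coalition} if its unanimous vote decides the election. For this question, we find the critical overlap among all hierarchies.

\begin{theorem}
\label{thm:coalition}
Fix an odd $k\geq3$ and $1\leq d<k$.
\begin{enumerate}
\item[(i)] If $d>2k/(k+1)$, there are $c,C>0$ such that the following holds with probability at least $3/4$ for every large $N$. All winning coalitions of $H_N$ have at least $cN$ members, and
\begin{equation}
1-p_{H_N}(\epsilon)\leq C\exp\big[-cN(2\epsilon-1)^2\big]\quad\text{for all }\epsilon\in[1/2,1]\,.
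\label{eq:exp}
\end{equation}
\item[(ii)] If $d<2k/(k+1)$, every hierarchy with committees of size $k$ and overlaps at most $d$ has a winning coalition of at most $N^\kappa$ voters, where $\kappa=\log\frac{k+1}{2}\big/\log\frac kd<1$. Consequently, $1-p_H(\epsilon)\geq(1-\epsilon)^{N^\kappa}$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:coalition} in Appendix~\ref{app:coalition}. Both $1/\eta_k$ and $2k/(k+1)$ are smaller than $2$. Thus, for every odd $k\geq3$, there are hierarchies with at most two seats per person that have limiting efficiency $2-1/\eta_k$, satisfy Eq.~\eqref{eq:exp}, and have only winning coalitions of linear size.

Consider committees of three. The tree uses about $1.5N$ ballots in total. Its efficiency is $(\pi/2)(3/4)^n$, and $2^n$ voters can decide the election. For $N=3^{15}$, about 14 million voters, these numbers are $0.021$ and $32{,}768$. Two seats per person require at most $6N$ ballots and give an efficiency that tends to $2/3$.

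\section*{Discussion and conclusion}
For independent voters of equal competence, an unbounded loss of efficiency with depth is a property of trees and other sparse designs. It is not an unavoidable cost of deciding by simple majority in small groups. With large committees and a bounded number of seats per person, Eq.~\eqref{eq:F} gives the exact tradeoff for integer overlaps, and $\pi/2$ is the critical overlap. With committees of fixed size, two seats per person restore both rates of the jury theorem up to constants.

Several questions remain. Theorem~\ref{thm:bounds} lets committees grow at a fixed number of tiers, and we have not proved its analogue for fixed $k$. Theorem~\ref{thm:fixed} only places the critical overlap for positive efficiency, taken over all designs, between $k(k+3)/(k+1)^2$ and $1/\eta_k$. For $k=3$, these values are $9/8$ and $4/3$. The exact optimum for noninteger overlaps is also open, as is the effect of a few people who hold very many seats. Finally, it would be useful to know how overlap interacts with correlated information~\cite{kao} and uneven abstention~\cite{bk}, both of which can favor indirect voting.

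\appendix

\section{Normal approximation for overlapping committees}
\label{app:clt}
Unless stated otherwise, votes are drawn with $\epsilon=1/2$, and $\|\cdot\|$ is the $L^2$ norm. Let $(U_j)$ be a family of functions such that $U_j$ depends only on the votes in a set $A_j$. Following~\cite{glss}, we call the family \emph{read-$R$} if no voter lies in more than $R$ of these sets.

\begin{lemma}
\label{lem:var}
(a) If $(U_j)$ and $(U'_l)$ are read-$R$ families of mean-zero functions, then
\[
\sum_{j,l}\big|\E[U_jU'_l]\big|\leq R\Big(\sum_j\|U_j\|^2\Big)^{1/2}\Big(\sum_l\|U'_l\|^2\Big)^{1/2}.
\]
(b) For any family with $|U_j|\leq m_j$, we have $\Var\sum_jU_j\leq\big(\max_x\sum_{j:\,x\in A_j}m_j\big)\sum_jm_j$.
\end{lemma}

\begin{proof}
Expand in the orthonormal basis $\prod_{x\in I}Y_x$, $I\subseteq V_0$. The coefficient $\hat U_j(I)$ vanishes unless $I\subseteq A_j$. In (a), at most $R$ coefficients are nonzero for each $I$, so $\sum_I(\sum_j|\hat U_j(I)|)^2\leq R\sum_j\|U_j\|^2$. The same holds for $U'$, and the Cauchy--Schwarz inequality gives (a). For (b), omit the terms with $m_j=0$ and sum the inequality
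\[
\Big(\sum_j\hat U_j(I)\Big)^2\leq\Big(\sum_{j:\,I\subseteq A_j}m_j\Big)\sum_j\frac{\hat U_j(I)^2}{m_j}
\]
over $I\neq\emptyset$.
\end{proof}

We call a sequence of mean-zero random vectors \emph{asymptotically normal} if their squared norms are uniformly integrable and, along every subsequence on which the covariance matrix converges, they converge in law to the centered normal vector with the limiting covariance. A mean-zero sequence inherits this property if, for every $\gamma>0$, it is eventually within $L^2$ distance $\gamma$ of a sequence that has it.

Consider a sequence of sums $G=\sum_jU_j$ of read-$R$ families of mean-zero functions, with $R$ fixed. Suppose that changing one vote changes $U_j$ by at most $c_j$, and put $b_j=c_j|A_j|^{1/2}$. We call $G$ a \emph{fine sum} if $\sum_jb_j^2\leq B$ for a constant $B$ and $\max_jb_j\to0$. An example is $Z=N^{-1/2}\sum_{x\in V_0}Y_x$.

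\begin{lemma}
\label{lem:clt}
Any fixed number of fine sums are jointly asymptotically normal.
\end{lemma}

\begin{proof}
Linear combinations of fine sums are fine sums, so it suffices to treat one. Reveal the votes in a fixed order, and let $\Delta_x$ denote the martingale difference at voter $x$. Then $\Delta_xU_j$ depends only on the votes in $A_j$, vanishes for $x\notin A_j$, and is bounded by $c_j$. Hence $|\Delta_xG|\leq\gamma_x:=\sum_{j:\,x\in A_j}c_j$, where
\[
\max_x\gamma_x\leq R\max_jb_j\to0\,,\qquad\sum_x\gamma_x^2\leq RB\,.
\]
Azuma's inequality bounds the fourth moment of $G$, which gives uniform integrability.

The quadratic variation $Q=\sum_x(\Delta_xG)^2$ has mean $\Var G$. Write $Q=\sum_{j,l}Q_{jl}$ with $Q_{jl}=\sum_x\Delta_xU_j\,\Delta_xU_l$. This term depends only on the votes in $A_j\cup A_l$ and is bounded by $m_{jl}=c_jc_l|A_j\cap A_l|$. Moreover,
\[
\sum_{j,l}m_{jl}=\sum_x\gamma_x^2\leq RB\,,\qquad\sum_lm_{jl}=c_j\sum_{x\in A_j}\gamma_x\leq b_j\sqrt{RB}\,.
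\]
Lemma~\ref{lem:var}(b) gives $\Var Q\leq2R(RB)^{3/2}\max_jb_j\to0$. We conclude by the martingale central limit theorem~\cite{mcleish}: if the differences are uniformly $o(1)$ and the sum of their squares tends to a constant $\sigma^2$ in probability, then their sum converges in law to $\mathcal N(0,\sigma^2)$.
\end{proof}

For a centered normal pair $(S,G)$ with $\Var S>0$, we use the classical identities
\begin{equation}
\E[G\sgn S]=\sqrt{\frac2\pi}\,\frac{\Cov(S,G)}{\|S\|}\,,\qquad
\E[\sgn G\,\sgn S]=\frac2\pi\arcsin\Corr(S,G)\,,
\label{eq:gauss}
\end{equation}
the second for $\Var G>0$.

Fix $t$. The likelihood ratio of $\epsilon_t=(1+t/\sqrt N)/2$ with respect to $\epsilon=1/2$ is
\[
\Lambda=\prod_x\big(1+tY_x/\sqrt N\big)=\exp\big[tZ-t^2/2+o(1)\big]\,,\qquad\E\Lambda^2\leq e^{t^2}.
\]
Suppose that $(S,Z)$ is asymptotically normal with $\Var S\geq1$, and let $\varrho=\Corr(S,Z)$. Weighting the limiting normal law by $e^{tZ-t^2/2}$ shifts $S$ by $t\Cov(S,Z)$. Therefore
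\begin{equation}
\sqrt{\pi/2}\;\E[Z\sgn S]=\varrho+o(1)\,,\qquad{\Pr}_{\epsilon_t}(S>0)=\Phi(t\varrho)+o(1)\,.
\label{eq:transfer}
\end{equation}
Finally, the Banzhaf power of $x$ equals $\E[Y_{\rm top}Y_x]$, so $\eff(H)=(\pi/2)\,\E[Y_{\rm top}Z]^2$.

\section{Best and worst hierarchies with large committees}
\label{app:bounds}
We prove Theorem~\ref{thm:bounds}. Put $\eta=2/\pi$, $R=D^n$, $K_i=k_1\cdots k_i$ with $K_0=1$, and $\omega_i=(K_i/K_n)^{1/2}$. Since $N_iK_i/N\to d_1\cdots d_i$ for $i<n$ and $K_n=N_{n-1}K_{n-1}$, we have
\begin{equation}
N_i\omega_i^2=\Theta(1)\qquad(0\leq i\leq n)\,.
\label{eq:omega}
\end{equation}
For $v\in V_i$, let $A_v$ be the set of voters from which an upward path leads to $v$. At most $R$ upward paths lead from a given node to a given tier. Thus the sets $A_v$ of one tier form a read-$R$ system, and $K_i/R\leq|A_v|\leq K_i$. For $i\geq1$, define
\[
S_v=\frac1{\sqrt{k_i}}\sum_{u\in C(v)}Y_u\,,\qquad a_v=\frac{\sqrt\eta}{\|S_v\|}\,,\qquad\xi_v=Y_v-a_vS_v\,.
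\]
For voters, put $\xi_x=Y_x$. All these functions are odd in the votes and have mean zero. By Harris' inequality~\cite{harris}, increasing functions of independent votes have nonnegative covariance. Together with Lemma~\ref{lem:var}(a), this gives
\begin{equation}
1\leq\|S_v\|^2\leq R\,,\qquad\rho_{vu}:=\Corr(S_v,S_u)\geq0\,.
\label{eq:harris}
\end{equation}

\subsection*{Smoothing the decisions}
Call a family $(U_v)_{v\in V_i}$ \emph{smooth} if $U_v$ is an odd function of the votes in $A_v$ that changes by at most $L/\sqrt{K_i}$ when one vote changes. Here $L$ must be constant along the sequence of hierarchies. Call a family \emph{approximable} if, for every $\gamma>0$, there is a smooth family $(\tilde U_v)$ with $\max_v\|U_v-\tilde U_v\|\leq\gamma$ eventually.

\begin{lemma}
\label{lem:smooth}
In each tier where they are defined, the families $(Y_v)$, $(S_v)$, and $(\xi_v)$ are approximable. The approximations $\tilde S_v$ can be chosen to be fine sums, for any choice of $v$ along the sequence.
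\end{lemma}

\begin{proof}
The votes themselves are smooth. Suppose that $(\tilde Y_u)$ is smooth with constant $L$ and approximates the opinions in tier $i-1$ within $\gamma$. Put $\tilde S_v=k_i^{-1/2}\sum_{u\in C(v)}\tilde Y_u$. This family is smooth with constant $RL$. Each $\tilde S_v$ is a fine sum, since its $k_i$ terms have $b_u^2\leq L^2/k_i$. Lemma~\ref{lem:var}(a) gives $\|S_v-\tilde S_v\|\leq\sqrt R\,\gamma$.

As $\gamma$ is arbitrary, $S_v$ is asymptotically normal for every choice of $v$. Its variance is at least $1$, so $\max_v\Pr(|S_v|\leq\theta)\leq\theta$ eventually, for each fixed $\theta>0$. Let $\phi(s)=\max\{-1,\min\{1,s/\theta\}\}$. The family $\tilde Y_v=\phi(\tilde S_v)$ is smooth, and
\[
\|Y_v-\tilde Y_v\|\leq\sqrt\theta+\sqrt R\,\gamma/\theta\,.
\]
Choosing first $\theta$ and then $\gamma$ small completes the induction. The claim for $\xi_v$ follows because $a_v\leq1$.
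\end{proof}

By Lemmas~\ref{lem:clt} and~\ref{lem:smooth}, the vector $(S_v,S_u,G)$ is asymptotically normal for any choice of delegates $v,u$ and any fine sum $G$. Equation~\eqref{eq:gauss} then gives
\begin{align}
\E[\xi_vG]&\to0\,,\label{eq:orth}\\
\E[\xi_v\xi_u]&=\eta(\arcsin\rho_{vu}-\rho_{vu})+o(1)\,.\label{eq:arcsin}
\end{align}
The errors are uniform in the nodes, because the worst nodes can be chosen in each hierarchy.

\subsection*{Weak correlations do not accumulate}
Choose $\tau\to0$ so slowly that $\tau\geq1/\min_ik_i$ and the error in Eq.~\eqref{eq:arcsin} is $o(\tau)$. For $v\in V_i$ and $u\in V_j$, with $i\geq1$ and $j\leq i$, call the pair $(v,u)$ \emph{distant} if $|A_v\cap A_u|\leq\tau K_i$, and \emph{close} otherwise. All pairs with $j<i$ are distant. Each $v$ has at most $R/\tau$ close partners, and eventually it is one of them.

\begin{lemma}
\label{lem:distant}
Fix $1\leq i\leq n$ and $0\leq j\leq i$. Let the coefficients $z_{vu}$, for $v\in V_i$ and $u\in V_j$, be uniformly $O(\omega_i\omega_j)$ and vanish on close pairs. Then $\sum_{v,u}z_{vu}\E[\xi_v\xi_u]\to0$.
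\end{lemma}

\begin{proof}
Replace the second factor $\xi_u$ by a smooth approximation $\tilde\xi_u$ at distance at most $\gamma$. By Lemma~\ref{lem:var}(a) and Eq.~\eqref{eq:omega}, the sum changes by $O(\omega_i\omega_j\sqrt{N_iN_j}\,\gamma)=O(\gamma)$, with a constant independent of $\gamma$. The new sum equals $\omega_i^2\sum_v\E[\xi_vG_v]$, where
\[
G_v=\omega_i^{-2}\sum_uz_{vu}\,\E\big[\tilde\xi_u\,\big|\,(Y_x)_{x\in A_v}\big]\,.
\]
Keep $\gamma$ fixed. The term indexed by $u$ has mean zero and depends only on the votes in $A_u\cap A_v$. One vote changes it by $O(\omega_j\omega_i^{-1}K_j^{-1/2})=O(K_i^{-1/2})$. Thus $b_u^2=O(|A_u\cap A_v|/K_i)$. These numbers are $O(\tau)$ on distant pairs, and their sum is bounded because $\sum_u|A_u\cap A_v|\leq RK_i$. Hence $G_v$ is a fine sum for any choice of $v$, and Eq.~\eqref{eq:orth} gives $\max_v|\E[\xi_vG_v]|\to0$. By Eq.~\eqref{eq:omega}, the new sum tends to zero. Now let $\gamma\to0$.
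\end{proof}

\subsection*{Decomposition of the final count}
Define weights from the top down. Put $w_u=\omega_{n-1}$ on $V_{n-1}$, and
\[
w_u=\frac1{\sqrt{k_i}}\sum_{v:\,u\in C(v)}a_vw_v\qquad(u\in V_{i-1},\ 1\leq i\leq n-1)\,.
\]
Then $0\leq w_v\leq R\omega_i$ on $V_i$. Let
\[
W_i=\sum_{v\in V_i}w_v\,,\qquad T_i=\sum_{v\in V_i}w_vY_v\,,\qquad\Xi_i=\sum_{v\in V_i}w_v\xi_v\,.
\]
By construction, $T_0=\Xi_0$, $T_i=T_{i-1}+\Xi_i$, and $T_{n-1}=S_{\rm top}$. Equation~\eqref{eq:harris} implies
\begin{equation}
\sqrt{\eta k_i/R}\;W_i\leq W_{i-1}\leq\sqrt{\eta k_i}\;W_i\,.
\label{eq:W}
\end{equation}
Since $W_{n-1}=\sqrt{k_n}$, it follows that $\mu:=W_0/\sqrt N=\Theta(1)$.

By Lemma~\ref{lem:distant}, the covariance of $\Xi_i$ ($i\geq1$) with $Z$ and with each $\Xi_j$, $j<i$, tends to zero. The lemma also removes the distant pairs from $\Var\Xi_i$. There are $O(N_i/\tau)$ close pairs, each of weight $O(\omega_i^2)$, so the errors from Eq.~\eqref{eq:arcsin} add up to $o(1)$. We obtain
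\begin{align}
\Cov(S_{\rm top},Z)&=\mu+o(1)\,,\qquad\Var T_i=\Var T_{i-1}+\Var\Xi_i+o(1)\,,\label{eq:sum}\\
\Var\Xi_i&=\eta\sum_{\substack{v,u\in V_i\\ \text{close}}}w_vw_u(\arcsin\rho_{vu}-\rho_{vu})+o(1)\,.\label{eq:Xi}
\end{align}

\emph{Part (i).} The pair $(S_{\rm top},Z)$ is asymptotically normal, so Eq.~\eqref{eq:transfer} yields
\begin{equation}
\eff(H)=\frac{\mu^2}{\Var S_{\rm top}}+o(1)
\label{eq:eff}
\end{equation}
and $p_H(\epsilon_t)=\Phi(t\sqrt{\eff(H)})+o(1)$ for each $t$. The efficiency is bounded away from zero and infinity, and $p_H$ is increasing. The convergence is therefore uniform.

\emph{Part (ii).} By Eq.~\eqref{eq:harris}, every term in Eq.~\eqref{eq:Xi} is nonnegative. The diagonal terms give $\Var\Xi_i\geq(1-\eta)\sum_{v\in V_i}w_v^2-o(1)$. For all $i\geq0$, the Cauchy--Schwarz inequality and Eq.~\eqref{eq:W} give
\[
\sum_{v\in V_i}w_v^2\geq\frac{W_i^2}{N_i}\geq\frac{W_0^2}{\eta^iK_iN_i}=\frac{\mu^2}{\eta^id_1\cdots d_i}+o(1)\,.
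\]
Since $\Var\Xi_0=\sum_xw_x^2$, Eq.~\eqref{eq:sum} shows that $\Var S_{\rm top}\geq\mu^2/F_n-o(1)$. Now apply Eq.~\eqref{eq:eff}.

\emph{Part (iii).} On $[0,1]$, we have $\arcsin\rho-\rho\leq(\pi/2-1)\rho$. Also, $T_{i-1}=\sum_{v\in V_i}w_va_vS_v$ has variance $\eta\sum_{v,u\in V_i}w_vw_u\rho_{vu}$, a sum of nonnegative terms. Equations~\eqref{eq:sum} and~\eqref{eq:Xi} thus give $\Var T_i\leq(\pi/2)\Var T_{i-1}+o(1)$. By induction,
\begin{equation}
\Var S_{\rm top}\leq(\pi/2)^{n-1}\Var\Xi_0+o(1)\,.
\label{eq:upper}
\end{equation}
If $\E[Y_{\rm top}Y_x]$ is the same for all voters, then $\E[Y_{\rm top}\Xi_0]=\mu\,\E[Y_{\rm top}Z]$. Both $\Xi_0$ and $Z$ are fine sums. Applying Eq.~\eqref{eq:orth} to the top node, we find $\Cov(S_{\rm top},\Xi_0)=\mu\Cov(S_{\rm top},Z)+o(1)$, that is, $\Var\Xi_0=\mu^2+o(1)$. Equations~\eqref{eq:eff} and~\eqref{eq:upper} complete the proof.\qed

\section{Lotteries with large committees}
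\label{app:attain}
Consider a fixed number $j$ of lottery steps with $N_j\to\infty$, possibly with the last committee of tier $j$ deleted. For $u\in V_i$, let $P_u$ count the upward paths from $u$ to tier $j$. The mean $\bar P_i$ of these counts over $V_i$ is not random and tends to $d_{i+1}\cdots d_j$. Put
\[
r_i=\frac1{N_i\bar P_i^2}\sum_{u\in V_i}P_u^2\geq1\,.
\]

\begin{lemma}
\label{lem:paths}
If all $d_i$ are integers, then $r_i\to1$ for every realization. If all $d_i$ equal $d>1$, then $\E r_i\leq d/(d-1)+o(1)$, where the expectation is over the lottery.
\end{lemma}

\begin{proof}
For integer overlaps, $P_u\leq d_{i+1}\cdots d_j=\bar P_i+o(1)$. For the second claim, condition on the steps that build the tiers above $i$. For $u\in V_{i-1}$, the count $P_u$ is a sum of independent terms, one for each ordering. The node $u$ joins any given committee with probability $k_i/N_{i-1}$. Hence $P_u$ has mean $\bar P_{i-1}=(d+o(1))\bar P_i$ and variance at most $(k_i/N_{i-1})\sum_{v\in V_i}P_v^2=(d+o(1))r_i\bar P_i^2$. Thus $\E r_{i-1}\leq1+\E r_i/d+o(1)$, and $r_j=1$.
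\end{proof}

To prove Theorem~\ref{thm:attain}, take $j=n-1$ lottery steps and delete the last committee of tier $n-1$ if their number is even. Let the top committee be the whole of this tier. We use the notation of Appendix~\ref{app:bounds}.

Fix $1\leq i\leq n-1$, condition on the lower tiers, and put $q=k_i/(N_{i-1}-k_i)=O(1/N_i)$. A committee contains a given node with probability at most $q$, and two given nodes with probability at most $q^2$. This remains true after conditioning on one other committee. Averaging over the lottery and using Lemma~\ref{lem:var}(a), we obtain
\[
\E\big[\|S_v\|^2-1\big]\leq q^2RN_{i-1}/k_i=O(1/N_i)\,.
\]
Next, condition on $C(v)$ and put $y_u=|A_u\cap A_v|/K_i$ for $u\in V_{i-1}$. Then $y_u\leq1/k_i$ and $\sum_uy_u\leq R$. For $v'\neq v$, the ratio $\theta_{vv'}=|A_v\cap A_{v'}|/K_i$ is at most $\sum_{u\in C(v')}y_u$, so $\E\theta_{vv'}^2\leq qR/k_i+q^2R^2$. By Markov's inequality, with probability $1-o(1)$,
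\begin{equation}
\sum_{v\in V_i}|a_v-\sqrt\eta|=o(N_i)\,,\qquad\sum_{\substack{v,v'\in V_i\\ v\neq v'}}\theta_{vv'}^2=o(N_i)\qquad(1\leq i\leq n-1)\,.
\label{eq:typical}
\end{equation}

Take any sequence of realizations satisfying Eq.~\eqref{eq:typical}. If $\tau\to0$ slowly enough, only $o(N_i)$ pairs of distinct nodes are close. Equation~\eqref{eq:Xi} becomes $\Var\Xi_i=(1-\eta)\sum_{v\in V_i}w_v^2+o(1)$.

For $u\in V_i$, the ratio $w_u/\omega_i$ is the sum, over the $P_u$ upward paths, of the product of the $a_v$ in tiers $i+1,\dots,n-1$. A node in tier $l>i$ lies on at most $RK_l/K_i=O(N_i/N_l)$ of the paths that start in tier $i$. By Eq.~\eqref{eq:typical},
\[
\sum_{u\in V_i}\big|w_u/\omega_i-\eta^{(n-1-i)/2}P_u\big|=o(N_i)\,.
\]
It follows that $\mu^2=\eta^{n-1}K_n/N+o(1)$ and $\sum_{u\in V_i}w_u^2=\eta^{n-1-i}r_iK_n/(K_iN_i)+o(1)$. Equations~\eqref{eq:sum} and~\eqref{eq:eff} now give
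\begin{equation}
\frac1{\eff(H)}=r_0+(1-\eta)\sum_{i=1}^{n-1}\frac{r_i}{\eta^id_1\cdots d_i}+o(1)\,.
\label{eq:r}
\end{equation}
Part (i) follows from Lemma~\ref{lem:paths}. In part (ii), the combination of the $r_i$ in Eq.~\eqref{eq:r} is nonnegative and has mean at most $d/[(d-1)F_n]+o(1)$. Since Eq.~\eqref{eq:typical} has probability $1-o(1)$, some realization satisfies it and obeys the same bound up to $o(1)$.\qed

\section{Committees of fixed size}
\label{app:fixed}
We prove Theorem~\ref{thm:fixed}. Here $\eta=\eta_k$, and constants may depend on $k$ and $d$. The tier sizes of $H_N$ satisfy $N_i=(d/k)^{i-j}N_j-O(1)$ for $i\geq j$. Moreover, every hierarchy with committees of size $k$ and overlaps at most $d$ satisfies
\begin{equation}
n\leq\log N/\log(k/d)\,.
\label{eq:depth}
\end{equation}
We use the bounded differences inequality for permutations~\cite{mcdiarmid}. If a function of a fixed number of independent random orderings of $M$ items changes by $O(1/M)$ when two entries of an ordering are swapped, then it deviates from its mean by more than $s$ with probability at most $2e^{-cMs^2}$.

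\subsection*{An early lead persists}
Let $m_i$ be the mean opinion in tier $i$. As in the analysis of random layered networks in~\cite{mmp}, we follow $m_i$ under the joint law of the lottery and the votes. Let $g(u)$ be the expected majority of $k$ independent signs of mean $u$. The polynomial $g$ is increasing, satisfies $g(u)>u$ on $(0,1)$, and has $g'(0)=\sqrt{k\eta}$. Every committee is a uniform $k$-subset of the tier below. Conditionally on everything up to tier $i$,
\begin{equation}
\E m_{i+1}=g(m_i)+O(1/N_i)\,,\qquad\Pr(|m_{i+1}-\E m_{i+1}|>s)\leq2e^{-cN_is^2}.
\label{eq:step}
\end{equation}

\begin{lemma}
\label{lem:amplify}
Let $d\eta>1$ and $0<\alpha<1/2$. There are $c,C>0$, depending only on $k,d,\alpha$, with the following property. Conditionally on any history up to tier $j$ with $m_j\geq\delta>0$, the probability that no tier $i\geq j$ has $m_i\geq1-2\alpha$ is at most $Ce^{-cN_j\delta^2}$.
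\end{lemma}

\begin{proof}
By enlarging $C$, we may assume that $N_j\delta^2$ exceeds any given constant. Put $\psi(u)=(1-s)g(u)+su$, with $s>0$ so small that $\psi'(0)^2d/k>1$. Define $\delta_j=\delta$ and $\delta_{i+1}=\psi(\delta_i)$, and let $J$ be the first index with $\delta_J\geq1-2\alpha$. Put $\nu_i=(d/k)^{i-j}N_j\delta_i^2$.

There are constants $u_0>0$ and $\lambda>1$ such that $\nu_{i+1}\geq\lambda\nu_i$ whenever $\delta_i\leq u_0$. Only a bounded number of indices $i<J$ have $\delta_i>u_0$, and these satisfy $\nu_{i+1}\geq(d/k)\nu_i$. Hence $\nu_i\geq c\lambda^{i-j}N_j\delta^2$ for $j\leq i\leq J$. In particular, $(d/k)^{i-j}N_j\geq\nu_i$ is large. All these tiers therefore exist, and $N_i\delta_i^2\geq\nu_i/2$.

On $[0,1-2\alpha]$, we have $g(u)-\psi(u)\geq cu$. At $u=\delta_i$, this gap dominates the term $O(1/N_i)$ in Eq.~\eqref{eq:step}. If $i<J$ and $m_i\geq\delta_i$, then $m_{i+1}<\delta_{i+1}$ has conditional probability at most $2e^{-c\nu_i}$. Summing over $i$ proves the lemma.
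\end{proof}

Let $q_i=(1-m_i)/2$ be the fraction of wrong opinions. A wrong committee has at least two wrong members, so the conditional mean of $q_{i+1}$ is at most $k^2q_i^2$. Thus $\min\{q_i,k^{-2}\}$ is a supermartingale. Once $q_i\leq\alpha$, the top node is wrong with probability at most $k^2\alpha$.

Suppose that $d\eta>1$, fix $j$, and put $T=\sqrt{N_j}\,m_j$. Lemma~\ref{lem:amplify} and the symmetry between the alternatives give
\begin{equation}
\Pr(Y_{\rm top}\neq\sgn T)\leq k^2\alpha+C\,\E e^{-cT^2},
\label{eq:persist}
\end{equation}
where $c$ and $C$ do not depend on $j$ or $N$.

\subsection*{Proof of part (i)}
Keep $j$ fixed. For every realization of the lottery, $T$ is a fine sum, and $\Var T\geq1$ by Harris' inequality. Thus Eq.~\eqref{eq:transfer} applies to $(T,Z)$. We compute $\varrho_j=\Corr(T,Z)$, taken over the votes.

For delegates, put $\xi_v=Y_v-\sqrt{\eta/k}\sum_{u\in C(v)}Y_u$, and for voters put $\xi_x=Y_x$. Repeated substitution gives
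\[
T=N_j^{-1/2}\sum_{i=0}^j(\eta/k)^{(j-i)/2}\sum_{v\in V_i}P_v\,\xi_v\,,
\]
with $P_v$ as in Appendix~\ref{app:attain}. Call a node \emph{good} if it lies on no cycle of length at most $4j$ in the membership graph of tiers $0,\dots,j$. Exploring a neighborhood of bounded radius reveals $O(1)$ entries of the orderings, and each closes a cycle with probability $O(1/N)$. With probability $1-o(1)$, all but $o(N)$ nodes are therefore good.

If a delegate $v\in V_i$ is good, the sets $A_u$ with $u\in C(v)$ are disjoint. The opinions in its committee are independent fair signs. Hence $\xi_v$ has variance $1-\eta$ and has conditional mean zero given any one of these opinions. For any other node $v'$ in a tier at most $i$, the set $A_{v'}$ meets at most one of the sets $A_u$, since otherwise $v$ would lie on a cycle of length at most $4j$. It follows that $\E[\xi_v\xi_{v'}]=0$.

Each $\xi_v$ is bounded, has coefficient $O(N^{-1/2})$, and shares voters with $O(1)$ other nodes. The nodes that are not good thus contribute $o(1)$ to all covariances. We obtain $\Cov(T,Z)=(d\eta)^{j/2}+o(1)$ and
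\begin{equation}
\varrho_j^{-2}=r_0+(1-\eta)\sum_{i=1}^j\frac{r_i}{(d\eta)^i}+o(1)\,.
\label{eq:rho}
\end{equation}
Swapping two entries of an ordering changes $r_i$ by $O(1/N)$, so $r_i-\E r_i\to0$ in probability. By Lemma~\ref{lem:paths}, $r_i\leq d/(d-1)+o(1)$ with probability $1-o(1)$, and $r_i\to1$ for integer $d$.

The variable $T$ is asymptotically normal with variance at least $(d\eta)^j-o(1)$. The right side of Eq.~\eqref{eq:persist} therefore tends to zero if we let first $N\to\infty$, then $j\to\infty$, and then $\alpha\to0$. By Markov's inequality, the probability of $Y_{\rm top}\neq\sgn T$ given $H_N$ tends to zero in probability as $N\to\infty$ and then $j\to\infty$. Since $Z$ and $\Lambda$ are bounded in $L^2$, Eq.~\eqref{eq:transfer} shows that
\[
\eff(H_N)-\varrho_j^2\qquad\text{and}\qquad p_{H_N}(\epsilon_t)-\Phi(t\varrho_j)
\]
also tend to zero in this sense. The claims about efficiency follow from Eq.~\eqref{eq:rho} and
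\[
1+(1-\eta)\sum_{i=1}^\infty(d\eta)^{-i}=\frac{d-1}{d-1/\eta}\,.
\]
Monotonicity in $t$ again gives the uniform statement~\eqref{eq:normal}.

\subsection*{Proof of parts (ii) and (iii)}
For (ii), change the vote of a fixed voter, and let $\Delta_i$ count the opinions that change in tier $i$. Make the changes in tier $i-1$ one at a time. A given committee contains the changing node with probability $k/N_{i-1}$. Its other $k-1$ members are then tied with probability at most $\sqrt{\eta/k}+O(1/N_{i-1})$. Hence
\[
\E\Delta_i\leq\frac{N_i}{N_{i-1}}\Big(\sqrt{k\eta}+O(1/N_{i-1})\Big)\E\Delta_{i-1}\,.
\]
The sum $\sum_i1/N_i$ is bounded, so $\E\,p_{H_N}'(1/2)=N\,\E\Delta_n=O((k\eta)^{n/2})$. If $d\eta<1$, this is $o(\sqrt N)$ by Eq.~\eqref{eq:depth}.

For (iii), put $h=(k+1)/2$. Evaluate a delegate by recursively evaluating its committee members in random order until $h$ of them agree, as in~\cite{sw}. For any votes, the expected number of members evaluated is at most $h(k+1)/(h+1)=(k+1)^2/(k+3)$. The outcome is thus found after reading at most $[(k+1)^2/(k+3)]^n$ votes on average. By the O'Donnell--Servedio inequality~\cite{os}, the squared sum of the Banzhaf powers of a monotone rule is at most the mean number of votes read, at $\epsilon=1/2$, by any decision tree for the rule. If $(k+1)^2/(k+3)<k/d$, Eq.~\eqref{eq:depth} gives $p_H'(1/2)^2=o(N)$.\qed

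\section{The fewest voters who can decide an election}
\label{app:coalition}
We prove Theorem~\ref{thm:coalition}, again with $h=(k+1)/2$. Choosing $h$ members of the top committee, $h$ members of each of their committees, and so on gives a winning coalition of at most $h^n$ voters. By Eq.~\eqref{eq:depth}, $h^n\leq N^\kappa$. The outcome is wrong whenever all these voters are wrong, which proves (ii).

For (i), we have $h>k/d$. Fix $r$ with $h^{r-1}\geq4(k/d)^r$. We use an expansion argument across $r$ consecutive tiers.

\subsection*{Expansion}
Let $j\geq r$. A \emph{descent} from $B_0\subseteq V_j$ is a sequence of sets $B_s\subseteq V_{j-s}$, $s\leq r$, where $B_{s+1}$ consists of the occupants of $h$ chosen seats in the committee of each node of $B_s$. Its \emph{loss} is $\ell=\sum_{s<r}\ell_s$, where $\ell_s=h|B_s|-|B_{s+1}|$ counts repeated occupants. Write $b=|B_0|$. If $\ell\leq3b/2$, then
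\[
|B_r|=h^rb-\sum_{s<r}h^{r-1-s}\ell_s\geq h^{r-1}(hb-\ell)\geq2(k/d)^rb\,.
\]
For $N_j$ above a large constant $M$, we have $N_{j-r}\leq2(k/d)^rN_j$. A descent with loss at most $3b/2$ then satisfies
\begin{equation}
|B_r|/N_{j-r}\geq|B_0|/N_j\,.
\label{eq:density}
\end{equation}

We bound the probability that some descent from a set of size $b$ has a larger loss. Put $L=rh^rb$, and assume $L\leq N_j/2$. There are at most $(eN_j/b)^b$ sets $B_0$. The seat choices can be encoded by a list of $L$ subsets of $\{1,\dots,k\}$, used in the order in which committees are reached. There are at most $2^{kL}$ such lists.

Fix $B_0$ and a list, and reveal the occupants of the at most $L$ chosen seats one at a time. Each occupant is uniform among the nodes not yet revealed in its ordering. It is a repetition with conditional probability at most $L/(N_j-L)\leq2L/N_j$. The loss therefore exceeds $3b/2$ with probability at most $2^L(2L/N_j)^{3b/2}$. The union bound over sets and lists is at most
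\[
\Big(C_1\sqrt{b/N_j}\Big)^b\,,
\]
where $C_1$ depends only on $k$ and $r$.

Choose $\beta>0$ with $C_1\sqrt\beta\leq1/2$ and $rh^r\beta\leq1/2$. The sum of these bounds over $1\leq b\leq\beta N_j$ is $O(N_j^{-1/2})$. The sum over all tiers with $N_j\geq M$ is $O(M^{-1/2})$. Fix $M\geq2/\beta$ so large that this is at most $1/8$. On an event $\mathcal G$ of probability at least $7/8$, Eq.~\eqref{eq:density} then holds for all descents with $N_j\geq M$ and $|B_0|\leq\beta N_j$.

\subsection*{Winning coalitions}
Assume $\mathcal G$, and take any profile of votes. Let $E_i$ be the set of nodes in tier $i$ that agree with the final outcome. These sets are nonempty, and every subset of $E_j$ has a descent within $E_{j-1},\dots,E_{j-r}$.

Let $j_0$ be the highest tier with $N_{j_0}\geq M$. Its size is bounded, so $|E_{j_0}|\geq\alpha_0N_{j_0}$ for a constant $0<\alpha_0\leq\beta/2$. Applying Eq.~\eqref{eq:density} to subsets of size $\lceil\alpha_0N_j\rceil\leq\beta N_j$, we find $|E_j|\geq\alpha_0N_j$ for $j=j_0,j_0-r,j_0-2r,\dots$. Each remaining tier below $j_0$ lies fewer than $r$ steps below one of these, and $|E_{i-1}|\geq h|E_i|/\lceil d\rceil$ at each step. The tiers above $j_0$ have fewer than $M$ nodes. Hence there is a constant $0<\alpha<1/2$ such that
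\begin{equation}
|E_i|>\alpha N_i\qquad\text{for every tier $i$ and every profile.}
\label{eq:robust}
\end{equation}
Taking $i=0$ shows that every winning coalition has more than $\alpha N$ members.

\subsection*{Error probability}
We have $\eta_k>(k+1)/(2k)$, since $\eta_3=3/4$ and $\eta_k>2/\pi>3/5$ for $k\geq5$. Thus $d\eta_k>1$, and Lemma~\ref{lem:amplify} applies. On $\mathcal G$, Eq.~\eqref{eq:robust} shows that the outcome is correct as soon as some tier has $m_i\geq1-2\alpha$.

Let the votes have mean $\delta=2\epsilon-1>0$. Hoeffding's inequality gives $\Pr(m_0<\delta/2)\leq e^{-N\delta^2/8}$. Combining this with Lemma~\ref{lem:amplify} for $j=0$, we obtain constants $c',C'>0$ such that
\[
\E\big[\mathbf 1_{\mathcal G}\,(1-p_{H_N}(\epsilon))\big]\leq C'e^{-2c'N\delta^2}.
\]
Let $\epsilon^{(l)}=(1+2^l/\sqrt N)/2$ for the integers $l\geq0$ with $2^l\leq\sqrt N$. The random variable
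\[
\mathbf 1_{\mathcal G}\sum_le^{c'4^l}\big(1-p_{H_N}(\epsilon^{(l)})\big)
\]
has mean at most $C''=C'\sum_{l\geq0}e^{-c'4^l}$. With probability at least $3/4$, the event $\mathcal G$ occurs and this variable is at most $8C''$. Since $p_{H_N}$ is increasing, we then have $1-p_{H_N}(\epsilon)\leq8C''e^{-c'N\delta^2/4}$ for all $\delta\geq N^{-1/2}$. For smaller $\delta$, Eq.~\eqref{eq:exp} holds after enlarging $C$.\qed

\end{document}
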